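\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\Xe}{\vec{X}_\mathrm{e}}
\newcommand{\Xu}{\vec{X}_\mathrm{u}}
\newcommand{\wsup}{\vec{w}_\mathrm{sup}}
\newcommand{\wsemi}{\vec{w}_\mathrm{semi}}
\newcommand{\ytrue}{\vec{y}_\mathrm{e}^{\ast}}
\newcommand{\dist}{\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Loss-Ratio Proof of Robustness\\ for Projected Semi-supervised Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unlabeled data are safe to use only if they cannot make a classifier worse. Krijthe and Loog showed that their projected least squares classifier is safe in the following sense: on the labeled and unlabeled training objects together, its quadratic loss never exceeds that of the supervised classifier. We prove this by a single comparison. If the supervised loss were a fraction $t<1$ of the semi-supervised loss, then mixing the imputed and the true labels with weights $t$ and $1-t$ would give a feasible classifier closer to the supervised one than the projection is. Checking this takes one expansion of a square. The proof uses no projection theorem, minimax theorem, oracle solution, derivative or limit.
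\end{abstract}

\section{Introduction}

Our subject is least squares classification when some of the training labels are missing. The data consist of an $N_l\times d$ feature matrix $\vec{X}$ with labels $\vec{y}\in\{0,1\}^{N_l}$, and an $N_u\times d$ feature matrix $\Xu$ whose labels $\vec{y}_\mathrm{u}^\ast$ are hidden. A weight vector $\vec{w}\in\mathbb{R}^d$ gives an object $\vec{x}$ the score $\vec{w}^\top\vec{x}$.

\citet{KL17} proposed to consider every classifier that some soft labeling of $\Xu$ would produce, and to pick the one nearest to the supervised solution. Their Theorem~1 says that this never increases the quadratic loss on the complete training set, whatever the hidden labels are.

The theorem is theirs, and our contribution is a simpler proof. The original argument is short, but it takes its central inequality from the theory of Hilbert spaces and then has to translate that inequality from distances into losses. We need neither step. From a supposed failure of the theorem we write down a labeling that beats the optimal one.

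Section~\ref{sec:prior} reviews earlier arguments and Section~\ref{sec:method} defines the estimator. The complete proof is in Section~\ref{sec:proof}, and the remainder of Section~\ref{sec:theory} gives extensions. Section~\ref{sec:relation} compares the proof with the known ones, after which we discuss its scope and conclude.

\section{Prior Work and Assumptions}
\label{sec:prior}

The closest earlier proof, and the simplest we know of, is that of \citet{KL17}. It rests on the fact that projecting a point onto a closed convex set in a Hilbert space does not increase its distance to any member of that set, for which they cite \citet[Proposition 1.4.1]{Aubin}. \citet{LZZ} also obtain safety through a projection, in regression, assuming that the true labels are a convex combination of given predictions.

A second line of work defines the estimator by minimizing the worst-case difference in loss with the supervised solution. \citet{Loog} does this for likelihoods, \citet{Kouw} for domain adaptation, and \citet{KL18} for margin-based losses, where the analysis uses the minimax theorem of \citet{Sion}. Such estimators are safe by definition. To deduce anything about the projected estimator, one must still prove that it is one of them.

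Two of our ingredients are classical. Testing a minimizer against points on a feasible segment is the usual first step in the theory of convex projections. Identity~\eqref{eq:inversion} below expresses the similar triangles produced by inversion in a circle \citep[Chapter 10]{Petrunin}, and is a rescaled form of the symmetry lemma of potential theory \citep[Chapter 1]{ABR}. What we add is the use of the loss ratio as a weight for mixing labels, which lets this identity settle the theorem at once. We have not seen that argument elsewhere. It needs no assumptions beyond those of the original theorem and relies on none of the results cited above.

\section{Projection Method}
\label{sec:method}

We recall the construction of \citet{KL17}.

\subsection{Supervised Solution}

The loss is $L(\vec{w},\vec{X},\vec{y})=\|\vec{X}\vec{w}-\vec{y}\|^2$, and its minimizer on the labeled objects is
\begin{equation}
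\label{eq:sup}
\wsup=(\vec{X}^\top\vec{X})^{-1}\vec{X}^\top\vec{y}.
\end{equation}

\subsection{Constraint Set}

Stack $\vec{X}$ on $\Xu$ to form $\Xe$, and $\vec{y}$ on $\vec{y}_\mathrm{u}^\ast$ to form $\ytrue$. Assume that $\Xe^\top\Xe$ is positive definite. The soft labelings that agree with the observed labels form the box $\mathcal{Y}=\{\vec{y}\}\times[0,1]^{N_u}$, which contains $\ytrue$. Fitting a classifier to each of them gives the constraint set:
\[
\vec{w}(\vec{z})=(\Xe^\top\Xe)^{-1}\Xe^\top\vec{z},
\qquad
\Theta=\{\vec{w}(\vec{z})\mid\vec{z}\in\mathcal{Y}\}.
\]

\subsection{Metric and Estimator}

Classifiers are compared through their scores on all training objects:
\[
\dist(\vec{w},\vec{w}')=\|\Xe\vec{w}-\Xe\vec{w}'\|.
\]
This is the metric for which the original theorem is proved ($\vec{X}_\circ=\Xe$ in the notation used there). The projected estimator is the member of $\Theta$ nearest to $\wsup$:
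\begin{equation}
\label{eq:semi}
\wsemi=\vec{w}(\hat{\vec{y}}),
\qquad
\hat{\vec{y}}\in\argmin_{\vec{z}\in\mathcal{Y}}\ \dist(\vec{w}(\vec{z}),\wsup).
\end{equation}
The imputed labeling $\hat{\vec{y}}$ exists because $\mathcal{Y}$ is compact. If there are several minimizers, any of them will do.

\section{Theoretical Analysis}
\label{sec:theory}

The guarantee and its proof come first. We then turn to variants of the estimator and to the size of the improvement.

\subsection{Robustness Guarantee}
\label{sec:proof}

\begin{theorem}[Krijthe and Loog]
\label{th:main}
Let $\Xe^\top\Xe$ be positive definite, and let $\wsup$ and $\wsemi$ be given by \eqref{eq:sup} and \eqref{eq:semi}. For every $\ytrue\in\mathcal{Y}$,
\[
L(\wsemi,\Xe,\ytrue)\le L(\wsup,\Xe,\ytrue).
\]
\end{theorem}

That is, no choice of the hidden labels, hard or soft, favors the supervised classifier.

\begin{proof}
Let $\vec{a}=\Xe\wsemi-\ytrue$ and $\vec{b}=\Xe\wsup-\ytrue$ be the two residuals. Suppose that $\|\vec{a}\|>\|\vec{b}\|$, and put $t=\|\vec{b}\|^2/\|\vec{a}\|^2\in[0,1)$. Expanding the square and using $t\|\vec{a}\|^2=\|\vec{b}\|^2$ twice gives
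\begin{equation}
\label{eq:inversion}
\|t\vec{a}-\vec{b}\|^2
=t\|\vec{b}\|^2-2t\,\vec{a}^\top\vec{b}+t\|\vec{a}\|^2
=t\|\vec{a}-\vec{b}\|^2 .
\end{equation}
Now refit with the labeling $\vec{z}=t\hat{\vec{y}}+(1-t)\ytrue\in\mathcal{Y}$. The hat matrix $\vec{H}=\Xe(\Xe^\top\Xe)^{-1}\Xe^\top$ fixes both $\Xe\wsup$ and $\Xe\wsemi=\vec{H}\hat{\vec{y}}$, so
\begin{equation}
\label{eq:refit}
\Xe\vec{w}(\vec{z})-\Xe\wsup
=\vec{H}\bigl(t\Xe\wsemi+(1-t)\ytrue-\Xe\wsup\bigr)
=\vec{H}(t\vec{a}-\vec{b}).
\end{equation}
It also lengthens no vector, since $\vec{H}=\vec{H}^\top\vec{H}$ gives $\|\vec{v}\|^2-\|\vec{H}\vec{v}\|^2=\|\vec{v}-\vec{H}\vec{v}\|^2$. As $t<1$ and $\vec{a}\ne\vec{b}$, it follows that
\[
\dist(\vec{w}(\vec{z}),\wsup)
\le\|t\vec{a}-\vec{b}\|
=\sqrt{t}\,\|\vec{a}-\vec{b}\|
<\|\vec{a}-\vec{b}\|
=\dist(\wsemi,\wsup),
\]
which contradicts \eqref{eq:semi}.
\end{proof}

\subsection{Regularization, Transduction and Rank}

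Formula~\eqref{eq:sup} was never used, so $\wsup$ may be any vector, including a regularized supervised solution. Of the set $\mathcal{Y}$ we used only that it contains the segment from $\hat{\vec{y}}$ to $\ytrue$. Replacing $\Xe$ by $\Xu$ and $\mathcal{Y}$ by $[0,1]^{N_u}$ throughout therefore gives the guarantee for the transductive estimator, on the unlabeled objects alone. These are the two extensions noted by \citet{KL17}.

Positive definiteness can be dropped as well. Define $\vec{w}(\vec{z})=\Xe^{+}\vec{z}$ with the Moore--Penrose inverse. Then $\vec{H}=\Xe\Xe^{+}$ still satisfies $\vec{H}\Xe=\Xe$ and $\vec{H}=\vec{H}^\top\vec{H}$, and the proof is unchanged.

\subsection{Improved Performance and Inexact Solutions}

Other mixing weights recover the standard sharpened form of the projection inequality, and other starting labelings cover the case where \eqref{eq:semi} is solved only approximately. Write $D=\dist(\wsemi,\wsup)^2$.

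\begin{proposition}
\label{prop:more}
In the setting of Theorem~\ref{th:main}:
\begin{enumerate}
\item[(i)] $L(\wsemi,\Xe,\ytrue)\le L(\wsup,\Xe,\ytrue)-D$.
\item[(ii)] If $\alpha\ge1$ and $\vec{w}\in\Theta$ satisfies $\dist(\vec{w},\wsup)^2\le\alpha D$, then
$L(\vec{w},\Xe,\ytrue)\le\alpha\,L(\wsup,\Xe,\ytrue)$.
\end{enumerate}
\end{proposition}

So the improvement is strict whenever $\wsup\notin\Theta$. A solver that comes within one percent of $D$ exceeds the supervised loss by at most one percent.

\begin{proof}
Take any $\vec{w}\in\Theta$ and $t\in[0,1]$, let $\vec{a}=\Xe\vec{w}-\ytrue$, and keep $\vec{b}$ as before. Equation~\eqref{eq:refit} holds with $\wsemi$ replaced by $\vec{w}$ and $\hat{\vec{y}}$ by a labeling in $\mathcal{Y}$ that produces $\vec{w}$. Hence
\begin{equation}
\label{eq:general}
D\le\|t\vec{a}-\vec{b}\|^2
=t\|\vec{a}-\vec{b}\|^2+(1-t)\bigl(\|\vec{b}\|^2-t\|\vec{a}\|^2\bigr).
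\end{equation}
For (i), take $\vec{w}=\wsemi$, so that $\|\vec{a}-\vec{b}\|^2=D$. For $t<1$, subtracting $tD$ and dividing by $1-t$ gives $D\le\|\vec{b}\|^2-t\|\vec{a}\|^2$. Let $t$ tend to $1$.

For (ii), we may assume $\|\vec{a}\|>\|\vec{b}\|$. With $t=\|\vec{b}\|^2/\|\vec{a}\|^2$ the last term of \eqref{eq:general} vanishes, so
$0<\|\vec{a}-\vec{b}\|^2\le\alpha D\le\alpha t\|\vec{a}-\vec{b}\|^2$.
Thus $\alpha t\ge1$, which is the claim.
\end{proof}

\section{Relation to Other Proofs}
\label{sec:relation}

Written out in full, the proof of \citet{KL17} has four steps.
\begin{enumerate}
\item Give weight space the inner product defined by $\Xe^\top\Xe$, and show that $\Theta$ is convex.
\item Perturb $\wsemi$ within $\Theta$ and let the perturbation vanish, to get $\langle\wsup-\wsemi,\vec{w}-\wsemi\rangle\le0$ for all $\vec{w}\in\Theta$.
\item Expand a square to deduce $\dist(\wsemi,\vec{w})\le\dist(\wsup,\vec{w})$.
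\item Take for $\vec{w}$ the oracle solution $\vec{w}(\ytrue)$, and show that the squared distance to it equals the loss up to a constant.
\end{enumerate}
Steps 2 and 3 are the usual proof of the proposition they cite. In our argument, step 1 reduces to the observation that $\vec{z}$ lies in a box. Steps 2 and 3 give way to the single line~\eqref{eq:inversion}. Step 4 gives way to $\|\vec{H}\vec{v}\|\le\|\vec{v}\|$: we measure from the true labels, so squared distances are losses from the outset.

The other known route goes through the problem $\min_{\vec{w}}\max_{\vec{z}\in\mathcal{Y}}\Delta(\vec{w},\vec{z})$, where
\[
\Delta(\vec{w},\vec{z})=L(\vec{w},\Xe,\vec{z})-L(\wsup,\Xe,\vec{z}).
\]
Its solution is safe because $\Delta(\wsup,\vec{z})=0$. All the work lies in showing that this solution is $\wsemi$, a reformulation stated in Section~5 of \citet{KL17}. One can do so by exchanging minimum and maximum, as \citet{KL18} do with Sion's theorem, then evaluating the inner minimum and identifying the saddle point.

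Our argument yields this reformulation without a minimax theorem. Proposition~\ref{prop:more}(i) says that $\Delta(\wsemi,\vec{z})\le-D$ for all $\vec{z}\in\mathcal{Y}$. The residual $\Xe\wsemi-\hat{\vec{y}}$ is orthogonal to the columns of $\Xe$, so $\Delta(\vec{w},\hat{\vec{y}})=\dist(\vec{w},\wsemi)^2-D$, which exceeds $-D$ for every $\vec{w}\ne\wsemi$. Hence $\wsemi$ is the unique minimax solution.

\section{Discussion}

\subsection{Mixing Weight}

The choice of $t$ has a geometric explanation. In the space of score vectors, draw the sphere around $\ytrue$ that passes through the supervised scores. A classifier with a larger loss lies outside this sphere, at $\ytrue+\vec{a}$. Its inverse in the sphere is $\ytrue+t\vec{a}$, and by \eqref{eq:inversion} this point is nearer to the supervised scores by the factor $\sqrt{t}$. Refitting turns it into the score vector of a member of $\Theta$ without increasing that distance. The mixed labeling depends on the hidden labels, but it occurs only in the proof and the learner never needs it.

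\subsection{Scope}

Identity~\eqref{eq:inversion} is Euclidean, so the argument is tied to the quadratic loss. Like the original theorem, it says nothing about the error rate or about objects outside the training set. Some restriction on the loss is unavoidable: for decreasing margin-based losses with a unique supervised minimizer, \citet{KL18} show that no safe procedure can give a strict improvement.

\section{Conclusion}

A classifier in the constraint set that loses to the supervised solution cannot be the one nearest to it, because mixing its labels with the true ones, weighted by the ratio of the two losses, produces a nearer one. This observation proves the guarantee of Krijthe and Loog in full, together with its regularized and transductive forms.

\begin{thebibliography}{9}

\bibitem[Aubin(2000)]{Aubin}
J.-P. Aubin. \emph{Applied Functional Analysis}, 2nd edition. Wiley, 2000.

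\bibitem[Axler et~al.(2001)]{ABR}
S. Axler, P. Bourdon and W. Ramey. \emph{Harmonic Function Theory}, 2nd edition. Springer, 2001.

\bibitem[Kouw and Loog(2017)]{Kouw}
W.~M. Kouw and M. Loog. Target contrastive pessimistic risk for robust domain adaptation. arXiv:1706.08082, 2017.

\bibitem[Krijthe and Loog(2017)]{KL17}
J.~H. Krijthe and M. Loog. Projected estimators for robust semi-supervised classification. \emph{Machine Learning}, 106(7):993--1008, 2017. Our numbering and description follow the 2016 preprint, arXiv:1602.07865.

\bibitem[Krijthe and Loog(2018)]{KL18}
J.~H. Krijthe and M. Loog. The pessimistic limits and possibilities of margin-based losses in semi-supervised learning. In \emph{Advances in Neural Information Processing Systems 31}, 2018. arXiv:1612.08875.

\bibitem[Li et~al.(2017)]{LZZ}
Y.-F. Li, H.-W. Zha and Z.-H. Zhou. Learning safe prediction for semi-supervised regression. In \emph{Proceedings of the 31st AAAI Conference on Artificial Intelligence}, 2017.

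\bibitem[Loog(2016)]{Loog}
M. Loog. Contrastive pessimistic likelihood estimation for semi-supervised classification. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 38(3):462--475, 2016.

\bibitem[Petrunin(2013)]{Petrunin}
A. Petrunin. Euclidean plane and its relatives; a minimalist introduction. arXiv:1302.1630, 2013.

\bibitem[Sion(1958)]{Sion}
M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8(1):171--176, 1958.

\end{thebibliography}

\end{document}
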